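# A Short Proof of the Error Bound for Discriminative Alignment under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, class proportions change between domains while the class-conditional distributions do not. The RDALS estimator of Shi et al. (2026) recovers the new proportions by matching feature means after a projection fitted by linear discriminant analysis (LDA). Its main guarantee is a finite-sample error bound, obtained from matrix Bernstein inequalities and eigenvector perturbation theory. We give a one-page proof that uses only McDiarmid's inequality and elementary linear algebra. The fitted LDA subspace contains every whitened difference of empirical class means, so it never has to be compared with the population subspace. We recover the published estimation and generalization bounds with their explicit constants, without sample splitting or distinct eigenvalues.

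## 1. Introduction

### 1.1. Background

A classifier can be adapted to label shift by reweighting its training sample, once the target class proportions $q^*$ have been estimated. Shi et al. (2026) propose Regularized Discriminative Alignment for Label Shift (RDALS) for this task. Their main result, Theorem 4.2, bounds the error $\|\hat q-q^*\|_2$ with high probability. Their guarantees for the importance weights (Corollary 4.3) and for the reweighted classifier (Theorem 4.4) follow from it.

### 1.2. Prior Work

**Moment matching.** Iyer et al. (2014) and Dussap et al. (2023) bound the error of mean matching through concentration of sample means in a Hilbert space. The latter work is the closest in method to ours. It treats a fixed feature map without a penalty, and its bound involves an empirical Gram matrix. The penalized objective of RDALS goes back to Pires & Szepesvári (2012) and was brought to label shift by Azizzadenesheli et al. (2019). The last step of our proof is their optimality argument, which Shi et al. also use.

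**Discriminant analysis.** It is classical that $K-1$ discriminant directions preserve the Mahalanobis distances between $K$ class centroids. See Hastie et al. (2009, Section 4.3.3), or Chen & Kortje (2024, Theorem 3) for a recent formulation.

**The Gap & Challenges.** In RDALS the projection $\hat W$ is learned, while the bound involves the conditioning of the population projection $W$. The only proof we know, that of Shi et al., connects the two by bounding $\|\hat W-W\|$. It runs through six propositions in their Appendices B.3–B.7. It uses matrix Bernstein four times, a perturbation bound for the inverse matrix square root, and a Davis–Kahan theorem.

### 1.3. Our Method and Contributions

It suffices to show that $\hat W$ does not shrink contrasts of the class means by much. We apply the classical centroid property to the *empirical* means, for which it is exact, and then use the triangle inequality.

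**Contributions.**

(i) Short Proof: We replace Appendices B.3–B.7 of Shi et al. by the argument of Appendix A.2. Its only probabilistic input is a tail bound for a sample mean.

(ii) Stronger Guarantee: The resulting bound implies the published one, constants included. It allows repeated eigenvalues and reuse of the whole source sample in both stages.

(iii) Range of the Penalty: The published proof requires $\lambda\ge\Delta_A(\delta/10)$ (their equation (86)), although the statement omits this condition. We cover that range for every split, and all $\lambda\ge0$ unless the split is extremely unbalanced. An example shows that some restriction is necessary.

## 2. Preliminaries

### 2.1. Basic setting

There are $K\ge2$ classes, and a fixed map sends an input $X$ to a feature $Z=\phi(X)\in\mathbb R^d$, where $d\ge K$. We observe $n_S$ i.i.d. labeled points $(X_i,Y_i)$ from $P$ and, independently, $n_T$ i.i.d. unlabeled points from $Q$. Put $q_j^*=Q(Y=j)$.

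Two index sets $I_1,I_2\subseteq[n_S]$ are chosen without looking at the inputs. They may overlap. The set $I_s$ contains $n_{s,j}\ge1$ points of class $j$, and $n_{s,\min}=\min_j n_{s,j}$. As in Shi et al., these counts and the empirical source proportions $p_j$ are treated as fixed. All probabilities are therefore conditional on the source labels and on $I_1,I_2$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $Z$ in source class $j$. With $M=[\mu_1,\dots,\mu_K]$, define

$$S_W=\sum_jp_j\Sigma_j,\qquad S_B=\sum_jp_j(\mu_j-Mp)(\mu_j-Mp)^\top,\qquad \tilde S_B=S_W^{-1/2}S_BS_W^{-1/2}.$$

The population LDA matrix is $W=S_W^{-1/2}U$, where the columns of $U$ are $K-1$ leading orthonormal eigenvectors of $\tilde S_B$.

### 2.2. Label Shift

**Assumption 2.1** (Latent invariance). For each $j$, the law of $Z$ given $Y=j$ is the same under $P$ and $Q$.

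In particular, $\mathbb E_QZ=Mq^*$.

**Assumption 2.2** (Regularity). We have $\|Z\|\le R$ almost surely, $S_W\succeq cI$ for some $c>0$, and $\gamma:=\lambda_{K-1}(\tilde S_B)>0$. Here $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue.

This combines Assumptions B.1 and B.2 of Shi et al., without their requirement that the nonzero eigenvalues be distinct.

## 3. Regularized Discriminative Alignment for Label Shift

We recall the estimator. Let $M_s$ be the matrix of empirical class means on $I_s$, and let $\bar z$ be the mean of the target features. Form $\hat S_W$, $\hat S_B$, $\hat U$ and $\hat W=\hat S_W^{-1/2}\hat U$ as in Section 2.1, using the empirical class distributions on $I_1$ and the same weights $p_j$. Ties among eigenvectors may be broken arbitrarily.

Put $\hat A=\hat W^\top M_2$ and $\hat b=\hat W^\top\bar z$. RDALS minimizes over the probability simplex:

$$\hat q\in\arg\min_{q\in\Delta^{K-1}}\big\{\|\hat Aq-\hat b\|+\lambda\|q\|\big\}.\tag{1}$$

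The estimated and true importance weights are $\hat w(j)=\hat q_j/p_j$ and $w^*(j)=q_j^*/p_j$. For a loss $0\le\ell\le1$, write

$$\hat{\mathcal R}_w(f)=\frac1{n_S}\sum_{i}w(Y_i)\,\ell(f(X_i),Y_i),\qquad \mathcal R_Q(f)=\mathbb E_Q\,\ell(f(X),Y).$$

Let $\hat f$ minimize $\hat{\mathcal R}_{\hat w}$ and let $f^*$ minimize $\mathcal R_Q$ over a class $\mathcal F$.

## 4. Theoretical results

This section states the bounds. Their proofs are in Appendix A.

### 4.1. Estimating Equations and Moment Stability

We use the contrast coordinates of Shi et al. Let $D=\operatorname{diag}(p)$, and let the columns of $C_p$ be an orthonormal basis of $(D^{1/2}\mathbf 1)^\perp$. Put

$$\tilde A=W^\top MD^{1/2}C_p,\qquad \sigma=\sigma_{\min}(\tilde A).$$

Since $D^{1/2}C_pC_p^\top D^{1/2}=D-pp^\top$, we have $\tilde A\tilde A^\top=W^\top S_BW=U^\top\tilde S_BU$. Hence $\sigma^2=\gamma>0$. By the Courant–Fischer principle, no other $U$ with $K-1$ orthonormal columns gives a larger value. This is their argument for the optimality of LDA, which we leave unchanged.

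If $\mathbf 1^\top v=0$, then $D^{-1/2}v=C_p\tilde v$ for some $\tilde v$ with $\|\tilde v\|\ge\|v\|/\sqrt{p_{\max}}$. As $\tilde A\tilde v=W^\top Mv$, it follows that

$$\frac{\sigma}{\sqrt{p_{\max}}}\|v\|\le\|W^\top Mv\|\le\|S_W^{-1/2}Mv\|.\tag{2}$$

### 4.2. Estimation Bound

Fix $\delta\in(0,1)$, and set $\kappa=R^2/c$, $B=\sqrt{2\kappa}$ and $\tau=\sqrt{8\log(4K/\delta)}$. The three samples enter through

$$t=\frac{\tau}{\sqrt{n_{1,\min}}},\qquad \alpha=B\tau\Big(\sum_j\frac1{n_{2,j}}\Big)^{1/2},\qquad \beta=\frac{B\tau}{\sqrt{n_T}}.$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $6\kappa t\le1$. With probability at least $1-\delta$, the matrix $\hat S_W$ is invertible and, for all $\lambda\ge0$, every minimizer in (1) satisfies*

$$\|\hat q-q^*\|\le\frac{\sqrt{p_{\max}}}{\sigma}\Big((\alpha+\lambda)\|q^*\|+2\beta+(3\kappa+2)Bt+(\alpha-\lambda)_+\Big).\tag{3}$$

To state the published bound, we reproduce its constants (Shi et al., equations (20), (21), (57)–(59), (71) and (72)). They play no part in the proof of Theorem 4.1. Write

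$$\psi(u,n)=\sqrt{\frac{2u}n}+\frac u{3n},\quad L=\log\frac{4K(d+1)}\delta,\quad L_A=\log\frac{2(2K-1)}\delta,\quad \rho=\psi(L,n_{1,\min}).$$

With $\Delta_\mu=2R\rho$ and $\Delta_{S_W}=8R^2\rho+4R^2\rho^2$, the constants are

$$\begin{aligned}
\Delta_W(\delta)&=\frac{\sqrt2}{c^{3/2}}\Delta_{S_W}+\frac{2\sqrt2}{\gamma\sqrt c}\Big\{\frac{\sqrt2}{c}\big(8R\Delta_\mu+4\Delta_\mu^2\big)+\frac{(8+4\sqrt2)R^2}{c^2}\Delta_{S_W}\Big\},\\
\Delta_A(\delta)&=2B\Big\{\Big(2L_A\sum_j\frac1{n_{2,j}}\Big)^{1/2}+\frac{L_A}{3n_{2,\min}}\Big\}+\sqrt K\,R\,\Delta_W(\delta),\\
\Delta_b(\delta)&=2B\,\psi\big(\log(2K/\delta),n_T\big)+R\,\Delta_W(\delta).
\end{aligned}$$

Their sample-size condition (their equation (7)) bounds a sum of three nonnegative terms by $c/2$. We need this only for the first term:

$$8R^2\sqrt{2L/n_{1,\min}}\le c/2.\tag{4}$$

**Corollary 4.2** (Theorem 4.2 and Corollary 4.3 of Shi et al.). *Let Assumptions 2.1 and 2.2 and condition (4) hold. Suppose that at least one of the following holds:*

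*(a) $\lambda\ge\alpha$, as is the case whenever $\lambda\ge\Delta_A(\delta/10)$;*

*(b) $\lambda\ge0$ and $n_{1,\min}\le10^4Kd^2\,n_{2,\min}$.*

*Then, with probability at least $1-\delta$,*

$$\|\hat q-q^*\|\le\epsilon_{q^*}:=\frac{\sqrt{p_{\max}}}{\sigma}\Big(\big(\Delta_A(\delta/10)+\lambda\big)\|q^*\|+2\Delta_b(\delta/10)\Big),\tag{5}$$

*and $\|\hat w-w^*\|_\infty\le\epsilon_{q^*}/p_{\min}$.*

Case (a) contains every case treated by the published proof. Case (b) includes $I_1=I_2=[n_S]$ with an arbitrarily small penalty. Appendix A.5 shows that, for prescribed class counts, (5) can fail when both (a) and (b) are dropped. The bound (3) needs neither condition.

**Remark.** Shi et al. derive $\Delta_A$ and $\Delta_b$ as bounds on the distance from $(\hat A,\hat b)$ to its population counterpart. We use them only as the explicit numbers above, which also avoids a difficulty in that derivation. Their inequality (47) aligns eigenvectors by signs alone while using only the gap $\gamma$. The matrices $\operatorname{diag}(1+s,1,0)$ and $\operatorname{diag}(1,1+s,0)$, with $s$ small, show that signs are not enough.

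### 4.3. Generalization Bound

Let $\mathcal G=\{(x,y)\mapsto w^*(y)\ell(f(x),y):f\in\mathcal F\}$. With independent uniform signs $\varepsilon_i$, put

$$\operatorname{Rad}_{n_S}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1{n_S}\sum_i\varepsilon_i\,g(X_i,Y_i).$$

**Theorem 4.3.** *In the setting of Corollary 4.2, suppose also that $P(x\mid y)=Q(x\mid y)$. With probability at least $1-2\delta$,*

$$\mathcal R_Q(\hat f)-\mathcal R_Q(f^*)\le\frac{\epsilon_{q^*}}{p_{\min}}+2\operatorname{Rad}_{n_S}(\mathcal G)+\frac1{p_{\min}}\sqrt{\frac{2\log(1/\delta)}{n_S}}.$$

This implies Theorem 4.4 of Shi et al., whose three terms are $2\epsilon_{q^*}/p_{\min}$, $4\operatorname{Rad}_{n_S}(\mathcal G)$ and $(2/p_{\min})\sqrt{\log(2/\delta)/n_S}$.

## 5. Conclusions

The guarantees for RDALS follow from the accuracy of $3K+1$ sample means and the fact that $K$ points span an affine space of dimension at most $K-1$. The argument depends on keeping all $K-1$ discriminant directions, as RDALS does.

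## A. Technical Proofs

Sections A.1 and A.2 prove Theorem 4.1, and Section A.3 compares its constants with the published ones. Section A.4 treats the classifier. Section A.5 gives a counterexample, on which nothing else depends.

### A.1. Concentration of a sample mean

We use McDiarmid's (1989) inequality in the following form. Suppose that changing one of $n$ independent variables changes a real function $F$ of them by at most $2r/n$. Then, for $u>0$, we have $F\le\mathbb EF+r\sqrt{2u/n}$ with probability at least $1-e^{-u}$. The next consequence is standard (Shawe-Taylor & Cristianini, 2003).

**Lemma A.1.** *Let $\bar V$ be the mean of $n$ i.i.d. Euclidean vectors of norm at most $r$. With probability at least $1-\delta/(4K)$, we have $\|\bar V-\mathbb E\bar V\|\le r\tau/\sqrt n$.*

*Proof.* The function $F=\|\bar V-\mathbb E\bar V\|$ has differences at most $2r/n$, and $\mathbb EF\le(\mathbb EF^2)^{1/2}\le r/\sqrt n$. Take $u=\log(4K/\delta)$ and note that $1+\sqrt{2u}\le\sqrt{8u}=\tau$. $\square$

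### A.2. Proof of Theorem 4.1

*The good event.* Apply Lemma A.1 to the $2K$ columns of $M_1$ and $M_2$, to $\bar z$, and to the $K$ class averages of $ZZ^\top$ on $I_1$. For the last group, use the Frobenius norm and $r=R^2$. With probability at least $1-\delta$, all $3K+1$ bounds hold. The rest of the proof is deterministic.

Each class covariance is a second moment minus the outer product of the mean. On $I_1$ these two parts have errors at most $R^2t$ and $2R\cdot Rt$. Averaging over classes gives $\|\hat S_W-S_W\|\le3R^2t=3\kappa t\,c\le c/2$. Since $S_W\succeq cI$, the matrix $H=\hat S_W^{-1/2}$ exists, and

$$\|\hat W\|\le\|H\|\le\sqrt{2/c}=B/R,\qquad \hat S_W\preceq(1+3\kappa t)S_W.\tag{6}$$

*The fitted projection preserves contrasts.* Put $v=\hat q-q^*$, so that $\mathbf 1^\top v=0$ and $\|v\|_1\le2$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and put $a_j=HM_1(e_j-p)$.

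The range of $H\hat S_BH=\sum_jp_ja_ja_j^\top$ is the span of the $a_j$. It has dimension at most $K-1$, because $\sum_jp_ja_j=0$. It is therefore contained in $\operatorname{col}(\hat U)$, the span of the $K-1$ leading eigenvectors. In particular,

$$HM_1v=\sum_jv_ja_j\in\operatorname{col}(\hat U).$$

Since $\|(M-M_1)v\|\le2Rt$, the vector $HMv$ lies within $2Bt$ of $\operatorname{col}(\hat U)$. Its orthogonal projection onto that space has norm $\|\hat U^\top HMv\|=\|\hat W^\top Mv\|$. Hence $\|HMv\|\le\|\hat W^\top Mv\|+2Bt$.

By (6), we also have $\|HMv\|\le2B$ and $S_W^{-1}\preceq(1+3\kappa t)H^2$. Together with (2), these facts give

$$\frac{\sigma}{\sqrt{p_{\max}}}\|v\|\le\|S_W^{-1/2}Mv\|\le\big(1+\tfrac32\kappa t\big)\|HMv\|\le\|\hat W^\top Mv\|+(3\kappa+2)Bt.\tag{7}$$

*Optimality of $\hat q$.* For every $q$,

$$\hat Aq-\hat b=\hat W^\top M(q-q^*)+\hat W^\top(M_2-M)q-\hat W^\top(\bar z-Mq^*).$$

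On the good event, $\|M_2-M\|_F\le R\alpha/B$ and $\|\bar z-Mq^*\|\le R\beta/B$. By (6), the last two terms therefore have norms at most $\alpha\|q\|$ and $\beta$. Use this at $\hat q$, then use (1), and then use it at $q^*$:

$$\begin{aligned}
\|\hat W^\top Mv\|&\le\|\hat A\hat q-\hat b\|+\alpha\|\hat q\|+\beta\\
&\le\|\hat Aq^*-\hat b\|+\lambda\|q^*\|+(\alpha-\lambda)\|\hat q\|+\beta\\
&\le(\alpha+\lambda)\|q^*\|+(\alpha-\lambda)_++2\beta.
\end{aligned}$$

The last line also uses $\|\hat q\|\le1$. Substituting into (7) proves (3). $\square$

### A.3. Proof of Corollary 4.2

Since $t\le2\sqrt{2L/n_{1,\min}}$, condition (4) gives $8\kappa t\le1$, and Theorem 4.1 applies. Evaluate all the published constants at level $\delta/10$. Their definitions give

$$\Delta_A\ge\alpha,\qquad \Delta_b\ge\beta+R\Delta_W,\qquad \Delta_{S_W}\ge4R^2t.$$

It remains to show that the last two terms in the bracket of (3) sum to at most $2R\Delta_W$.

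We have $\operatorname{tr}S_W+\operatorname{tr}S_B\le\sum_jp_j\mathbb E[\|Z\|^2\mid Y=j]\le R^2$. Hence $\kappa\ge d\ge2$ and $(K-1)\gamma\le\operatorname{tr}\tilde S_B\le\kappa$. Keeping only the last term of $\Delta_W$, and using $\kappa/\gamma\ge K/2$, we get

$$2R\Delta_W\ge16(8+4\sqrt2)\,\frac{\kappa^2}{\gamma}\,Bt\ge109\,K\kappa Bt.$$

On the other side, $(3\kappa+2)Bt\le4\kappa Bt$. The term $(\alpha-\lambda)_+$ vanishes in case (a). In case (b) it is at most

$$\alpha\le B\tau\sqrt{K/n_{2,\min}}\le100\,KdBt\le100\,K\kappa Bt.$$

This proves (5). Finally, $|\hat w(j)-w^*(j)|\le\|\hat q-q^*\|/p_{\min}$ for every $j$. $\square$

### A.4. Proof of Theorem 4.3

The argument is the usual one for empirical risk minimization. Put

$$F=\sup_{f\in\mathcal F}\big\{\mathcal R_Q(f)-\hat{\mathcal R}_{w^*}(f)\big\}+\hat{\mathcal R}_{w^*}(f^*)-\mathcal R_Q(f^*).$$

Since $\hat{\mathcal R}_{\hat w}(\hat f)\le\hat{\mathcal R}_{\hat w}(f^*)$ and any two losses differ by at most one,

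$$\mathcal R_Q(\hat f)-\mathcal R_Q(f^*)\le F+\hat{\mathcal R}_{w^*}(\hat f)-\hat{\mathcal R}_{w^*}(f^*)\le F+\|\hat w-w^*\|_\infty.$$

The training pairs are independent, and label shift gives $\mathbb E\hat{\mathcal R}_{w^*}(f)=\mathcal R_Q(f)$. For independent $V_i$, the symmetrization inequality states that

$$\mathbb E\sup_g\sum_i\big(\mathbb Eg(V_i)-g(V_i)\big)\le2\,\mathbb E\sup_g\sum_i\varepsilon_i\,g(V_i)$$

(see Bartlett & Mendelson, 2002; the proof does not need identical distributions). Thus $\mathbb EF\le2\operatorname{Rad}_{n_S}(\mathcal G)$.

Changing one pair changes $F$ by at most $2/(p_{\min}n_S)$. Apply McDiarmid's inequality with $u=\log(1/\delta)$, and intersect with the event of Corollary 4.2. $\square$

The same proof applies when the classifier is trained on a fresh i.i.d. source sample with label law $p$, as in Appendix B.8 of Shi et al. The Rademacher average is then taken under that law.

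### A.5. A restriction on the penalty or the split is necessary

**Proposition A.2.** *Let $\delta=1/4$. There are distributions, class counts for a partition $I_1,I_2$, and a penalty $\lambda>0$ for which (5) fails with probability greater than $\delta$. They satisfy Assumptions 2.1 and 2.2, as well as the distinct-eigenvalue and sample-size conditions of Shi et al.*

*Proof.* Take $d=K\ge5$, let $p$ be uniform, and let $q^*$ have all its entries in $(0,2/K]$. In class 1, let $Z=e_1\pm(e_1-q^*)$ with equal probabilities. In class $j\ge2$, let $Z=e_j+\Gamma\xi$, where $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_K\}$ and the matrix $\Gamma$ is close to $I$. Then $M=I$ and

$$S_W=\frac{K-1}{K^2}\Gamma\Gamma^\top+\frac1K(e_1-q^*)(e_1-q^*)^\top.$$

The nonzero eigenvalues of $\tilde S_B$ are those of $S_W^{-1}/K$ compressed to $\mathbf 1^\perp$. As $\Gamma$ varies near $I$, the matrix $S_W^{-1}$ covers an open set of symmetric matrices. We can therefore make these eigenvalues distinct while keeping $R=3$, $c=1/(2K)$ and $S_W\preceq4I/K$. In particular, $\gamma\ge1/4$ and $B=6\sqrt K$.

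Give each class $2N$ source points. Set $n_{2,1}=1$, $n_{2,j}=N$ for $j\ge2$, $n_T=N$ and $\lambda=1/N$. As $N\to\infty$, the sample-size condition eventually holds, $\Delta_W$ and $\Delta_b$ tend to zero, and $\Delta_A(\delta/10)$ has a limit that is $O(\sqrt K\log K)$. Since $\sqrt{p_{\max}}/\sigma\le2/\sqrt K$ and $\|q^*\|\le\sqrt{2/K}$,

$$\lim_{N\to\infty}\epsilon_{q^*}=O\big(K^{-1/2}\log K\big).$$

Fix $K$ so large that this limit is less than $1/2$.

With probability $1/2$, the single class-1 feature in $I_2$ equals $q^*$. Condition on this event. All other sample moments converge in probability to their expectations. Also $\hat W\hat W^\top\to WW^\top$, because the leading rank-$(K-1)$ spectral projector is continuous at $\tilde S_B$. The objective in (1) thus converges in probability, uniformly on the simplex, to $\|W^\top s(q)\|$, where

$$s(q)=(q_1-1)q^*+\sum_{j\ge2}q_je_j.$$

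The entries of $s(q)$ sum to zero, so by (2) the limit vanishes exactly when $s(q)=0$. We have $s(e_1)=0$, and the first coordinate shows that $e_1$ is the only zero in the simplex. Hence $\hat q\to e_1$ in probability on this event. Since $\|e_1-q^*\|\ge1-2/K>1/2$, the probability that (5) fails has lower limit at least $1/2$. $\square$
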